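\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\val}{\operatorname{val}}

\title{Distance-Optimal Multi-Agent Path Finding\\ Is NP-Hard on Two Obstacle-Free Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distance-optimal multi-agent path finding (MAPF), labeled agents on a graph must reach their targets without collisions, using as few moves as possible.
Geft and Halperin proved that the problem is NP-hard on grids with three rows and obstacles.
We prove that it is NP-hard on the $2\times L$ grid with no obstacles.
The number of rows is optimal, since one row is easy.
Hardness holds for parallel, sequential and monotone motion, by reductions of linear size.
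By a separate reduction of polynomial size we prove more for parallel and sequential motion: on the same grids it is NP-complete to decide whether every agent can follow a shortest path, even if each target lies to the right of its start.
No agent in such a plan moves left or changes rows twice.
The corresponding question on trees is known to be solvable in polynomial time.
\end{abstract}

\begin{table}[t]
\centering
\caption{NP-hardness results for distance-optimal MAPF on grids and their subgraphs.}
\label{tab:comp}
\smallskip
\begin{tabular}{lccc}
\toprule
Paper & Rows & No obstacles & $>1$ empty vertex\\
\midrule
Ratner and Warmuth~\cite{RW} & unbounded & \checkmark & \\
Demaine and Rudoy~\cite{DR} & unbounded & \checkmark & \\
Geft and Halperin~\cite{GH} & 3 & & \checkmark\\
Geft~\cite{GeftTrees} (comb-like trees) & $O(1)$ & & \checkmark\\
\midrule
\textbf{this work} & \textbf{2} & \checkmark & \checkmark\\
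\bottomrule
\end{tabular}
\end{table}

\section{Introduction}
Robots in a warehouse aisle and vehicles on a road share a long and narrow workspace, in which they can pass each other only by using different lanes.
The simplest model of such a workspace is the \emph{ladder}, the grid with two rows and no obstacles.
We study the problem of bringing agents to their targets on a ladder while minimizing the total distance they travel.

Hardness proofs for multi-agent path finding (MAPF) usually encode an instance in the obstacles of the map, or in a large and tightly packed two-dimensional region.
One may therefore hope that an aisle with no obstacles and plenty of free space admits efficient optimal planning.
We show that it does not, unless $\mathrm{P}=\mathrm{NP}$.

\textbf{Previous work.}
With one empty vertex, minimizing the number of moves is NP-hard on general graphs~\cite{Goldreich} and on square grids~\cite{RW,DR}.
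Hardness under parallel motion was shown for general graphs by Yu and LaValle~\cite{YL} and for planar graphs by Yu~\cite{Yu}.
Our starting point is the result of Geft and Halperin~\cite{GH}, a linear reduction from 3-SAT to subgraphs of the grid with three rows.
It covers parallel, sequential and monotone motion, and it applies already to the question of whether all agents can follow shortest paths.
Their obstacles make shortest paths wind up and down, so that an agent has a fresh choice in every variable gadget it crosses.

In 2026, Geft~\cite{GeftTrees} and Koyfman et al.~\cite{Koyfman} independently proved NP-hardness on trees.
The former result includes comb-like trees that embed in a grid with obstacles.
On trees, however, one can decide in polynomial time whether all agents can follow their shortest paths~\cite{Koyfman}.
For monotone motion, even feasibility is NP-complete on subgraphs of the three-row grid~\cite{GHN}; see also~\cite{BEMN}.
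Table~\ref{tab:comp} lists the results for the distance objective on grids.

On the positive side, the problem is fixed-parameter tractable in the number of agents on obstacle-free grids~\cite{EGK}, on graphs of bounded treewidth~\cite{DEGKR}, and on discretized simple polygons~\cite{DEGK}.
Petig et al.~\cite{PSS} study a different model of changing lanes on a highway, with an approximation algorithm for two lanes and a hardness result for many lanes.
We know of no earlier hardness result for distance-optimal MAPF on two rows, with or without obstacles.

\textbf{Contribution.}
We remove both the third row and the obstacles from the theorem of Geft and Halperin.
\begin{enumerate}
\item Distance-optimal MAPF is NP-hard on ladders for monotone, sequential and parallel motion, by linear reductions from 3-SAT (Corollaries~\ref{cor:mono} and~\ref{cor:general}).
\item For sequential and parallel motion, it is NP-complete to decide whether all agents on a ladder can follow shortest paths, even if every target is strictly to the right of its start (Corollary~\ref{cor:zero}).
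\end{enumerate}
The second result is our main one.
It needs a different mechanism from that of~\cite{GH}, because a shortest path in a ladder involves at most one choice, namely the column in which to change rows.
We store information in the \emph{number} of agents that have changed rows, and read it with a gadget of two agents that forbids one particular split of the traffic between the rows.
This reduction has polynomial rather than linear size.

The second result is tight in two respects.
On obstacle-free grids with a fixed number $h$ of rows, the problem is NP-hard for every $h\ge2$ (Corollary~\ref{cor:more}) and easy for $h=1$.
Also, ladders have treewidth two, whereas the shortest-path question is polynomial on trees~\cite{Koyfman}.

Some ingredients come from earlier work.
Auxiliary agents that all traffic must overtake appear in~\cite{GH} as blockers, and our sweepers, like the clause agents of~\cite{GH}, divide the other agents into early and late ones.
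Breaking a cycle of precedence constraints at the price of two extra moves is the idea behind the reduction in~\cite{GeftTrees}.
We also use the textbook simulation of a tape by two stacks.

\textbf{Organization.}
Section~\ref{sec:term} fixes the terminology, and Section~\ref{sec:linear} explains what linear reductions imply.
Section~\ref{sec:mono} treats the monotone case, whose construction is modified for general motion in Section~\ref{sec:general}.
Section~\ref{sec:zero} proves the main result and depends only on Section~\ref{sec:term}.

\section{Terminology}\label{sec:term}
We use the model of~\cite{GH}.
An instance $M$ consists of a graph $G=(V,E)$ and $n$ agents, where agent $r$ has a start $s(r)$ and a target $t(r)$.
These two vertices are the \emph{terminals} of $r$.
In each time step every agent waits or moves along an edge.
Two agents may not be at the same vertex at the same time, nor traverse an edge in opposite directions in the same step.
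A \emph{plan} is a finite sequence of such steps that takes every agent from its start to its target.
This is \emph{parallel} motion.
A plan is \emph{sequential} if at most one agent moves in each step, and \emph{monotone} if the agents take turns, each making all of its moves in its single turn.

\textbf{Cost and excess.}
The \emph{cost} of a plan is its total number of moves.
It is at least $d^*(M)=\sum_r d(s(r),t(r))$, where $d$ is the distance in $G$.
The \emph{excess} of an agent $r$ is its number of moves minus $d(s(r),t(r))$, and the excess of a set of agents, or of the plan, is the corresponding sum.
Grids are bipartite, so on a grid every excess is even.

\medskip
\noindent\textbf{Distance-Optimal MAPF}: Given $M$ and an integer bound, is there a plan whose cost does not exceed the bound?
The sequential and monotone versions ask for a plan of that kind.
\medskip

On a path the problem is easy.
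Agents cannot pass each other, so the starts and the targets must appear in the same order.
If they do, move the agents that head right, rightmost first, and then those that head left, leftmost first.
This monotone plan has zero excess.

\textbf{Ladders.}
The ladder of length $L$ has the vertices, or \emph{cells}, $(i,\top)$ and $(i,\bot)$ for $1\le i\le L$.
They form the \emph{top row} and the \emph{bottom row}, and $i$ is the \emph{column}.
Two cells are adjacent if they share a column or are consecutive in a row.
An agent of zero excess uses only one horizontal direction.
It makes one vertical move if its terminals are in different rows, and none otherwise.
For an agent with both terminals in the top row, the \emph{low route} goes down, along the bottom row, and up into the target.
The low route has excess~2.

It is convenient to let agents slide along edges at unit speed.
Then the horizontal coordinate $x_r(\tau)$ of agent $r$ is a continuous function of real time.
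Agents $r$ and $r'$ \emph{meet} at time $\tau$ if $x_r(\tau)=x_{r'}(\tau)$.
If their left-to-right order differs at two times, then they meet in between.

\begin{lemma}\label{lem:meet}
Whenever two agents meet in a plan on a ladder, one is in the top row and the other is in the bottom row.
\end{lemma}
\begin{proof}
At an integer time they occupy the two cells of a column.
Suppose the time is not an integer.
If their common coordinate is an integer, both stay in that column for the entire step.
They cannot swap, so both are waiting.
Otherwise both are traversing horizontal edges between the same two columns, and these edges must be distinct.
\end{proof}

\section{Lower Bounds Using Linear Reductions}\label{sec:linear}
Call a polynomial-time reduction from 3-SAT \emph{linear} if it maps a formula $\phi$ with $|\phi|$ literal occurrences to an instance with $O(|\phi|)$ vertices, and hence $O(|\phi|)$ agents.
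For nondecreasing $f$, such a reduction turns a MAPF algorithm with running time $f(n)$ or $f(|V|)$ into a 3-SAT algorithm with running time $f(O(|\phi|))$, all up to polynomial factors.

Geft and Halperin used this to exclude time $2^{o(n)}$ and $2^{o(|V|)}$ under the Exponential Time Hypothesis (ETH), and our linear reductions give the same implication for ladders.
Recent preprints claim to refute the ETH; see~\cite{OpenAI,AfterETH}.
None of our proofs depends on its status, and linearity remains useful under weaker assumptions such as the Satisfiability Hypothesis (see~\cite{SH}).
For instance, for fixed $0<\varepsilon<1$, a linear reduction excludes time $2^{O(n^{1-\varepsilon})}$ unless 3-SAT can be solved in time $2^{O(|\phi|^{1-\varepsilon})}$.

The next two sections reduce from Vertex Cover: given a graph $H$ on the vertices $1,\dots,\nu$ with $\eta$ edges, and an integer $0\le k\le\nu$, is there a set of at most $k$ vertices that touches every edge?
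The standard reduction from 3-SAT to Vertex Cover~\cite{GJ} has $\nu+\eta=O(|\phi|)$.
It therefore suffices to build ladders of length $O(\nu+\eta)$.

\section{Monotone Distance-Optimal MAPF}\label{sec:mono}
Suppose that all terminals are distinct and lie in the top row.
Then the agents can take their low routes in any order, and the only question is how many of them can stay in the top row instead.
An agent that stays there must move after the agents whose starts it crosses and before the agents whose targets it crosses.
We make these requirements conflict along the edges of $H$.

The instance $M_1$ has all its terminals in the top row, one in each column.
There is a \emph{guard} $g_v$ for each vertex $v$, and there are two \emph{couriers} $c_{uv}$ and $c_{vu}$ for each edge $uv$.
The \emph{gadget} of $v$ is an interval of columns containing, from left to right, $s(g_v)$, the starts of all couriers $c_{vu}$, the targets of all couriers $c_{uv}$, and $t(g_v)$.
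The gadgets appear in the order $1,\dots,\nu$.

Each courier $c_{uv}$ also has its own \emph{post}, an agent whose target is one cell to the right of its start.
The two columns of the post lie between the gadget of $\min(u,v)$ and the next gadget.
A courier and its post must reverse their order, so by Lemma~\ref{lem:meet} one of them visits the bottom row.
Hence, in every plan,
\begin{equation}\label{eq:post}
\text{a courier and its post together have excess at least 2.}
\end{equation}

\begin{theorem}\label{thm:mono}
$M_1$ has a monotone plan of excess at most $4\eta+2k$ if and only if $H$ has a vertex cover of size at most $k$.
\end{theorem}
\begin{proof}
Let $C$ be such a cover.
First move the posts, and send the guards $g_v$ with $v\in C$ along their low routes.
Next send the couriers $c_{uv}$ with $u\notin C$ along their low routes.
All of them end in gadgets of $C$, so each gadget of a vertex outside $C$ now contains only its guard.
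These guards move straight to their targets.
Finally, the remaining couriers take their low routes.
The excess is $4\eta+2|C|$.

Conversely, take a monotone plan of excess at most $4\eta+2k$.
By~\eqref{eq:post}, at most $k$ guards have positive excess.
Let $uv$ be an edge.
If $g_u$ has zero excess, it visits $s(c_{uv})$ and $t(c_{vu})$, so its turn comes after that of $c_{uv}$ and before that of $c_{vu}$.
If $g_v$ has zero excess, then in the same way $c_{vu}$ moves before $c_{uv}$.
These cannot both hold, so the guards of positive excess give a vertex cover.
\end{proof}

The ladder has $2\nu+8\eta$ columns, which gives the following.

\begin{corollary}\label{cor:mono}
Monotone Distance-Optimal MAPF is NP-hard on ladders, by a linear reduction from 3-SAT, even if all terminals are distinct and lie in one row.
\end{corollary}

\section{General Distance-Optimal MAPF}\label{sec:general}
Once intermediate stops are allowed, a guard can wait in the middle of its gadget, and the preceding argument fails.
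We now force it to be there at the moment when another agent drives past in the bottom row.
That agent serves as a common clock for all the gadgets.

The instance $M_2$ again has a gadget and a guard $g_v$ for each vertex $v$, in the order $1,\dots,\nu$.
Each edge $uv$ with $u<v$ has a single courier, which starts in the gadget of $u$ and ends in the gadget of $v$.
Its post is placed as before, so~\eqref{eq:post} still holds.
Figure~\ref{fig:vertex} defines the new gadget, which is built around a column $m_v$ with no terminals.
The guard now heads left.
Two more agents each have to make a single vertical move: $a_v$ goes down in column $m_v-1$, and $b_v$ goes up in column $m_v+1$.
Finally, we add $k+1$ columns at each end of the ladder, and $k+1$ \emph{sweepers}.
These start in the new bottom cells on the left and end, in the same order, in the new bottom cells on the right.

\begin{figure}[ht]
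\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$t(g_v)$ & courier targets & $s(a_v)$ & & $t(b_v)$ & courier starts & $s(g_v)$\\
\hline
 & & $t(a_v)$ & & $s(b_v)$ & & \\
\hline
\multicolumn{2}{c}{} & \multicolumn{1}{c}{$m_v-1$} & \multicolumn{1}{c}{$m_v$} & \multicolumn{1}{c}{$m_v+1$} & \multicolumn{2}{c}{}
\end{tabular}
\caption{The gadget of $v$ in $M_2$. Each courier terminal has a column of its own.}
\label{fig:vertex}
\end{figure}

\begin{lemma}\label{lem:clock}
Suppose that a sweeper $z$ and the agents $g_v,a_v,b_v$ have zero excess in a plan for $M_2$.
Then $z$ and $g_v$ meet at some time $\tau_v$, at a coordinate $\xi_v$ with $m_v-1<\xi_v<m_v+1$.
\end{lemma}
\begin{proof}
The sweeper moves right in the bottom row and the guard moves left in the top row.
They reverse their order, so they meet at some time $\tau_v$ and coordinate $\xi_v$.
By Lemma~\ref{lem:meet}, $z$ can be in column $m_v-1$ only before $a_v$ moves, and $g_v$ only afterwards.
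If $\xi_v\le m_v-1$, then $g_v$ is in this column at some time $\le\tau_v$ and $z$ at some time $\ge\tau_v$, a contradiction.
Likewise, $g_v$ can be in column $m_v+1$ only before $b_v$ moves, and $z$ only afterwards.
This excludes $\xi_v\ge m_v+1$.
\end{proof}

\begin{theorem}\label{thm:general}
For both parallel and sequential motion, $M_2$ has a plan of excess at most $2\eta+2k$ if and only if $H$ has a vertex cover of size at most $k$.
\end{theorem}
\begin{proof}
Given such a cover $C$, we build a sequential plan in five stages.
\begin{enumerate}
\item Move the posts. For each $v\in C$, move $b_v$ up and send $g_v$ along its low route.
\item Process the vertices $v\notin C$ in decreasing order.
Send the couriers that start in the gadget of $v$ along their low routes.
These routes are free, since every $b_w$ with $w>v$ is already up.
Then move $g_v$ along the top row to column $m_v$, and move $b_v$ up.
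\item The bottom row now contains only the sweepers. Move them to their targets, rightmost first.
Then send the couriers of edges with both ends in $C$ along their low routes.
\item Process the vertices $v\notin C$ in decreasing order once more.
The couriers that end in the gadget of $v$ start in gadgets of $C$, so they have not moved.
Move $a_v$ down and move $g_v$ along the top row to its target.
Then send these couriers along their low routes.
The routes are free, since every $a_w$ with $w<v$ is still up.
\item Move $a_v$ down for each $v\in C$.
\end{enumerate}
The couriers and the guards of $C$ have excess 2 each, and all other agents have zero excess.

Conversely, take a parallel plan of excess at most $2\eta+2k$.
Mark a vertex $v$ if one of $g_v,a_v,b_v$ has positive excess.
Also mark one end of each edge whose courier and post together have excess more than 2.
By~\eqref{eq:post}, and since excesses are even, at most $k$ vertices are marked and some sweeper $z$ has zero excess.

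Suppose that an edge $uv$ with $u<v$ has no marked end, and let $c$ be its courier.
Lemma~\ref{lem:clock} applies to both $u$ and $v$.
The courier starts to the left of both $g_u$ and $g_v$ and ends to the right of both.
It therefore meets them, at some times $\sigma_u$ and $\sigma_v$, and at both times it is in the bottom row.
Its excess is at most 2, so it makes exactly two vertical moves and never moves left.
In particular, it stays in the bottom row between $\sigma_u$ and $\sigma_v$.

The start of $c$ is to the right of column $m_u+1$, so $x_{g_u}(\sigma_u)=x_c(\sigma_u)>\xi_u$.
Since $g_u$ moves only left, $\sigma_u<\tau_u$.
Similarly, the target of $c$ is to the left of column $m_v-1$, so $x_{g_v}(\sigma_v)=x_c(\sigma_v)<\xi_v$ and $\sigma_v>\tau_v$.
As $z$ moves only right,
\[
x_z(\sigma_u)\le\xi_u<x_c(\sigma_u)
\qquad\text{and}\qquad
x_z(\sigma_v)\ge\xi_v>x_c(\sigma_v).
\]
Thus $z$ and $c$ meet while both are in the bottom row, contrary to Lemma~\ref{lem:meet}.
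The marked vertices therefore form a vertex cover.
\end{proof}

The ladder has $5\nu+4\eta+2(k+1)$ columns, so this reduction is linear too.

\begin{corollary}\label{cor:general}
Distance-Optimal MAPF is NP-hard on ladders, by a linear reduction from 3-SAT, for both parallel and sequential motion.
\end{corollary}

\section{MAPF Along Shortest Paths}\label{sec:zero}
The reductions so far ask which agents should make a detour, and they use traffic in both directions.
We now dispense with both features.

Picture a convoy that travels to the right, picking up agents at their starts and dropping them at their targets.
Within a group of agents that must pass from one row to the other, the number that have already done so is a counter that can only grow.
We will be able to test a signed sum of these counters.
We first show that such limited operations suffice to express 3-Coloring, which is NP-complete~\cite{GJ}, and then implement them on a ladder.
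Throughout this section, integers are written in unary and sets are listed explicitly.

\subsection{Counters that only increase}
A \emph{counter program} has $m$ counters with positive integer bounds $K_1,\dots,K_m$, and a list of tests $(i_\ell,S_\ell)$ for $\ell=1,\dots,T$.
Here $1\le i_\ell<m$, and $S_\ell$ is a finite set of integers.
A \emph{run} is a sequence $\rho^1,\dots,\rho^T\in\mathbb Z^m$ such that
\[
0\le\rho^1_i\le\dots\le\rho^T_i\le K_i\quad\text{for all } i,
\qquad
\rho^\ell_{i_\ell+1}-\rho^\ell_{i_\ell}\in S_\ell\quad\text{for all }\ell.
\]

\begin{lemma}\label{lem:counter}
It is NP-hard to decide whether a counter program has a run.
\end{lemma}
\begin{proof}
We first express 3-Coloring with a row of registers $w_1,w_2,\dots$, all initially 0, and two kinds of instructions.
The instruction $\mathsf{guess}(j,A)$, where $A\subseteq\{0,\dots,24\}$, overwrites $w_j$ with any element of $A$.
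The instruction $\mathsf{check}(j,A)$ requires that $w_j+w_{j+1}\in A$.

For a graph with $\nu\ge2$ vertices we use $2\nu-1$ registers.
The odd registers hold the colors of the vertices, and we begin by guessing each of them from $Z=\{0,1,2\}$.
Put
\[
X=\{\alpha+3\alpha+9\alpha' : \alpha,\alpha'\in Z\},
\qquad
Y=\{\alpha'+3\alpha+9\alpha' : \alpha,\alpha'\in Z\}.
\]
For even $j$, the vertices represented by $w_{j-1}$ and $w_{j+1}$ are \emph{exchanged} as follows.
Guess $w_j$ among the numbers $3\alpha+9\alpha'$ with $\alpha,\alpha'\in Z$, allowing only $\alpha\ne\alpha'$ if the two vertices are adjacent.
Then execute
\begin{gather*}
\mathsf{check}(j-1,X),\quad \mathsf{check}(j,Y),\quad
\mathsf{guess}(j-1,Z),\quad \mathsf{guess}(j+1,Z),\\
\mathsf{check}(j-1,Y),\quad \mathsf{check}(j,X).
\end{gather*}
By uniqueness of ternary expansions, the first two checks say that $(w_{j-1},w_{j+1})=(\alpha,\alpha')$, and the last two say that the new values are $(\alpha',\alpha)$.
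So an exchange swaps the two colors, and it can be completed unless the vertices are adjacent and have the same color.
We reverse the order of the vertices with $\binom{\nu}{2}$ exchanges, one for each pair.
The resulting list of instructions can be executed successfully if and only if the graph is 3-colorable.
At its end we append $\mathsf{guess}(j,\{0\})$ for every $j$.

We now replace each register by two counters.
Let $\gamma_j$ be the number of guesses of $w_j$ completed at a given point of the list, and let $\Gamma_j$ be their total number.
The intended encoding is
\begin{equation}\label{eq:encode}
\rho_{2j-1}=24\gamma_j+w_j,\qquad \rho_{2j}=24\gamma_j-w_j .
\end{equation}
Set $K_{2j-1}=K_{2j}=24\Gamma_j$ and $K=\max_i K_i$, and translate the instructions as follows.
\begin{itemize}
\item $\mathsf{guess}(j,A)$ becomes 48 tests of $\rho_{2j}-\rho_{2j-1}$, called \emph{ticks} of $j$.
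They require this difference to be odd, even, odd, and so on.
The last one requires more specifically that it lie in $\{-2a:a\in A\}$.
\item $\mathsf{check}(j,A)$ becomes the test $\rho_{2j+1}-\rho_{2j}\in\{a+24(\gamma_{j+1}-\gamma_j):a\in A\}$.
It is followed by two tests requiring $\rho_{2j}-\rho_{2j-1}$ and $\rho_{2j+2}-\rho_{2j+1}$ to be even.
\end{itemize}
A parity test lists the integers of that parity in $[-K,K]$, so the program has polynomial size.

A successful execution gives a run that satisfies~\eqref{eq:encode} between instructions.
Indeed, a guess that replaces $w$ by $w'$ raises the two counters by $24+w'-w$ and $24-w'+w$.
These amounts are nonnegative and sum to 48, so we perform one unit increment before each tick.
All tests are passed, and each counter ends at its bound.

Conversely, take a run and consider $\Sigma_j=\rho_{2j-1}+\rho_{2j}$.
This sum is nondecreasing and lies in $[0,48\Gamma_j]$.
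There are $48\Gamma_j$ ticks of $j$, and at the $p$-th of them $\Sigma_j$ has the parity of $p$.
Hence $\Sigma_j=p$ at the $p$-th tick.
At the last tick of $\mathsf{guess}(j,A)$, therefore, \eqref{eq:encode} holds for some $w_j\in A$, and we take this as the guessed value.

Now consider a check that reads $w_j$.
During its three tests $48\gamma_j\le\Sigma_j\le48\gamma_j+1$, since the next tick of $j$ is still to come.
The parity test forces $\Sigma_j=48\gamma_j$, and by monotonicity this also holds at the first of the three tests.
At that test, neither counter has changed since the last guess of $w_j$, and both are 0 if there was no such guess.
So~\eqref{eq:encode} holds for both registers that are read, and the check succeeds.
\end{proof}

\subsection{Two stacks}
A \emph{stack program} consists of an integer $K\ge1$ and a list of instructions for two stacks, named $\dn$ and $\up$.
An instruction pushes a new item onto a specified stack, pops a specified nonempty stack, or is a \emph{test} given by a finite set $S$ of integers.
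Both stacks are empty at the beginning and at the end.

In an execution, each item carries an integer \emph{charge} in $[-K,K]$.
The charge is $-K$ when the item is pushed, and it may be raised at any time but never lowered.
The \emph{value} $\val$ of a stack is the sum of the charges of its items, and a test requires that $\val(\dn)-\val(\up)\in S$.
The program is \emph{feasible} if some execution passes all tests.

\begin{lemma}\label{lem:stack}
It is NP-hard to decide whether a stack program is feasible.
\end{lemma}
\begin{proof}
Take a counter program and put $K=\max_iK_i$.
The \emph{level} of an item is its charge plus the charges of the items beneath it.
It never decreases while the item is on its stack.
By using $S$ or $-S$, a test can constrain the difference of the two top levels in either order.
If one stack is empty, it can constrain the top level of the other.

We use items $(\ell,i)$ for $0\le\ell\le T$ and $1\le i\le m$.
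First, for $i=1,\dots,m$, push $(0,i)$ onto $\dn$ and test that its level is 0.
Then make $T$ passes.
At the start of pass $\ell$, one stack holds the items $(\ell-1,i)$ in increasing or decreasing order of $i$, and the other stack is empty.
Until the former is empty, take its top item $(\ell-1,i)$ and \emph{transfer} counter $i$: push $(\ell,i)$ onto the other stack, test that the two top levels are equal, and pop $(\ell-1,i)$.

The transfers of counters $i_\ell$ and $i_\ell+1$ are consecutive, and between them the two top items belong to these two counters.
At that point insert the \emph{main test} of the pass, which requires the level for counter $i_\ell+1$ minus the level for counter $i_\ell$ to lie in $S_\ell$.
After the last pass, repeatedly test that the top item $(T,i)$ has its level in $[0,K_i]$, and pop it.

Suppose that an execution passes all tests.
Let counter $i$ be represented first by $(0,i)$, and by $(\ell,i)$ from the equality test of its $\ell$-th transfer onwards.
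The level of the representative is 0 at its first test, never decreases, and is at most $K_i$ at its last test.
The levels of the representatives at the main tests therefore form a run.

Conversely, take a run.
Raise each item $(0,i)$ to level 0 when it is pushed.
During pass $\ell$, raise each of $(\ell-1,i)$ and $(\ell,i)$ to level $\rho^\ell_i$ as soon as it is on top of its stack, by changing only its own charge.
Then the charges beneath any item always sum to a number in $[0,K]$.
So a new item has level at most 0, and every level in $[0,K]$ corresponds to a charge in $[-K,K]$.
No level has to be lowered, because the run is nondecreasing.
This execution passes all tests.
\end{proof}

\subsection{The filter gadget}
For integers $p,q\ge1$, the \emph{filter} $F(p,q)$ occupies consecutive columns, which we number locally from 0 to $\max(p,q)$.
It has two agents: $f_\dn$ goes from $(0,\top)$ to $(q,\bot)$, and $f_\up$ goes from $(0,\bot)$ to $(p,\top)$.
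See Figure~\ref{fig:filter}.
Exchanging the rows turns $F(p,q)$ into $F(q,p)$.
An agent \emph{crosses} the filter in a given row if it starts to the left of the filter, ends to the right of it, and is in that row whenever its coordinate is in $[0,\max(p,q)]$.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
$s(f_\dn)$ & \phantom{$s(f_\dn)$} & & \phantom{$s(f_\dn)$} & $t(f_\up)$\\
\hline
$s(f_\up)$ & & $t(f_\dn)$ & & \\
\hline
\multicolumn{1}{c}{0}&\multicolumn{1}{c}{1}&\multicolumn{1}{c}{2}&\multicolumn{1}{c}{3}&\multicolumn{1}{c}{4}
\end{tabular}
\caption{The filter $F(4,2)$. Six agents that keep their rows can cross it with zero total excess unless exactly four of them are in the bottom row.}
\label{fig:filter}
\end{figure}

\begin{lemma}\label{lem:filter}
The filter $F(p,q)$ has the following properties.
\begin{enumerate}
\item[(a)] In a plan of zero excess, fewer than $p$ agents cross it in the bottom row or fewer than $q$ agents cross it in the top row.
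\item[(b)] Suppose that a group of agents waits to its left, with fewer than $p$ in the bottom row or fewer than $q$ in the top row.
Suppose also that there is room for the group to its right, and that only $f_\dn$ and $f_\up$, at their starts, are in the way.
Then sequential moves can take the group across using only rightward moves, while $f_\dn$ and $f_\up$ follow shortest paths to their targets.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose that at least $p$ agents cross in the bottom row and at least $q$ in the top row.
Each of $f_\dn,f_\up$ stays within the filter and makes one vertical move.
By symmetry, assume that $f_\dn$ makes it between times $\tau-1$ and $\tau$, and that $f_\up$ does not make it earlier.

Let $r$ cross in the bottom row.
By Lemma~\ref{lem:meet}, $r$ can meet $f_\dn$ only before $f_\dn$ leaves the top row, and it can meet $f_\up$ only once $f_\up$ has reached the top row.
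Moreover, $r$ starts to the left of $f_\up$ and ends to the right of $f_\dn$.
Hence
\begin{equation}\label{eq:between}
0\le x_{f_\dn}(\theta)<x_r(\theta)<x_{f_\up}(\theta)\le p
\end{equation}
at every time $\theta>\tau-1$ at which $f_\up$ has not yet reached the top row.

In particular, $f_\dn$ is strictly to the left of $f_\up$ at time $\tau-\frac12$.
If both vertical moves took place in the same step, an agent crossing in the top row would give the opposite inequality by symmetry.
So $f_\up$ moves up in a later step, and~\eqref{eq:between} holds at $\theta=\tau$.
At that time all the agents that cross in the bottom row occupy cells $(i,\bot)$ with $0<i<p$.
There are only $p-1$ such cells, a contradiction.

(b) By symmetry, assume that fewer than $p$ agents wait in the bottom row.
Move $f_\up$ to $(p,\bot)$, and advance these agents into the cells $(i,\bot)$ with $0<i<p$.
Move $f_\dn$ down to $(0,\bot)$.
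The top row of the filter is now free, and the agents in the top row cross it.
Then move $f_\up$ up to its target, let the waiting agents leave along the bottom row, and move $f_\dn$ right to its target.
\end{proof}

\subsection{The construction}
Given a stack program, we build an instance $M_3$.
Two \emph{pilots} go from the first column to the last column, one in each row.
Each item of the program has a \emph{bundle} of $2K$ agents.
For an item of $\dn$, these agents start in the top row and end in the bottom row.
For an item of $\up$, they do the opposite.
Let $N$ be the total number of pilots and bundle agents.

Between the first and last columns we lay out gadgets from left to right, in the order of the instructions.
\begin{itemize}
\item A push becomes a gadget of $2K$ columns, holding the starts of the item's bundle.
\item A pop becomes a gadget of $2K$ columns, holding the targets of the item's bundle.
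\item For a test $S$, let $\lambda$ be the number of items on the two stacks at that point, and put $\mu=K\lambda+1$.
A \emph{round} is a sequence of filters, with one copy of $F(p,2\mu-p)$ for each $p\in\{1,\dots,2\mu-1\}$ such that $p-\mu\notin S$.
The test becomes $N$ consecutive rounds.
If there is no such $p$, the test always succeeds, and we delete it from the program.
\end{itemize}
After the first column and after every gadget, including every filter, we insert a \emph{gap} with no terminals.
A gap consists of $N+1$ \emph{sections} of $N$ columns each.
The instance has polynomial size, all terminals are distinct, and every target is strictly to the right of its start.

Exactly $2\mu$ agents start to the left of a filter of a given test and end to its right: the pilots and the bundles of the $\lambda$ current items.
We encode a charge $\chi$ by the condition that exactly $K+\chi$ agents of the bundle have changed rows.
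A bundle of $\dn$ then has $K+\chi$ agents in the bottom row, and a bundle of $\up$ has $K-\chi$.
So the number of these $2\mu$ agents that are in the bottom row is
\begin{equation}\label{eq:count}
\beta=\mu+\val(\dn)-\val(\up).
\end{equation}

\begin{theorem}\label{thm:zero}
For both parallel and sequential motion, $M_3$ has a plan of cost $d^*(M_3)$ if and only if the stack program is feasible.
\end{theorem}
\begin{proof}
Given an execution that passes all tests, we build a sequential plan by following the instructions.
The \emph{convoy} consists of the pilots and the bundles of the current items.
A bundle agent is \emph{pending} until it changes rows.
Between the operations below we maintain two invariants.
\begin{enumerate}
\item[(i)] The convoy lies in one section of a gap.
Every other agent is either at its target to the left of the gap, or at its start to the right of the gap.
\item[(ii)] In each row, the pending agents of the convoy are to the right of its other agents, and the latter stand in the same order as their targets.
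\end{enumerate}
The convoy enters each gap by moving into its first section, as the pilots do at the beginning.

\emph{Changing rows.}
Let $r$ be any pending agent of the convoy.
Invariant (ii) determines the place that $r$ must take in the order of the other row.
Advance the agents to the right of this place, and the agents to the right of $r$ in its own row, to the far end of the next section.
Each of these two groups has fewer than $N$ agents, so the first column of that section stays empty.
Move $r$ to this column and change its row.
Then advance the rest of the convoy into the section, moving $r$ further right as needed.
Both invariants are restored.
This operation is performed fewer than $N$ times in total, so a gap always has enough sections.

\emph{Push.}
The new bundle is pending and stands to the right of the convoy.
It moves into the next gap, and the convoy follows it.

\emph{Pop.}
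First change the rows of all pending agents of the bundle in question.
This bundle has the leftmost targets in the convoy.
By (ii), its agents are now the leftmost ones of the convoy in their row, and they stand in the order of their targets.
The rest of the convoy moves into the next gap, and the bundle then moves to its targets, rightmost agent first.

\emph{Test.}
In the gap before the first round, change rows until each bundle encodes the current charge of its item.
This is possible because charges never decrease.
By~\eqref{eq:count} we have $\beta-\mu\in S$, so $\beta\ne p$ for every filter $F(p,2\mu-p)$ of the test.
Thus $\beta<p$ or $2\mu-\beta<2\mu-p$.
Lemma~\ref{lem:filter}(b) takes the convoy across each filter in turn, preserving the order within each row.

After the last instruction the pilots move to the last column.
No agent has moved left or made an unnecessary vertical move, so the cost is $d^*(M_3)$.

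Conversely, take a parallel plan of cost $d^*(M_3)$.
No agent moves left, the pilots keep their rows, and each bundle agent makes exactly one vertical move.
Each test has $N$ rounds, which span disjoint intervals of columns, and there are only $N-2$ bundle agents.
So for each test we can select a round in whose interval no bundle agent moves vertically.

Define the charge of a current item at this test to be $-K$ plus the number of agents of its bundle whose vertical move is made to the left of the selected round.
These charges lie in $[-K,K]$ and do not decrease from one test to the next.
Each of the $2\mu$ agents counted above crosses all the filters of the selected round in one and the same row.
The number that do so in the bottom row is the number $\beta$ in~\eqref{eq:count}, and $1\le\beta\le2\mu-1$ because of the pilots.
If $\beta-\mu\notin S$, the round contains $F(\beta,2\mu-\beta)$, contrary to Lemma~\ref{lem:filter}(a).
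Hence $\val(\dn)-\val(\up)\in S$ at every test, and the program is feasible.
\end{proof}

After its idle steps are deleted, a plan of cost $d^*(M)$ has at most $n|V|$ steps, so it is a certificate of polynomial size.
Lemma~\ref{lem:stack} and Theorem~\ref{thm:zero} now give our main result.

\begin{corollary}\label{cor:zero}
For both parallel and sequential motion, it is NP-complete to decide whether an instance $M$ on a ladder has a plan of cost $d^*(M)$.
This holds even if all terminals are distinct and every target is strictly to the right of its start.
\end{corollary}

\begin{corollary}\label{cor:more}
Fix $h\ge2$ and $0<\varepsilon<1$.
On obstacle-free grids with $h$ rows, for both parallel and sequential motion, each of the following tasks is NP-hard:
\begin{enumerate}
\item[(a)] deciding whether an instance with $n\le|V|^\varepsilon$ agents has a plan of zero excess;
\item[(b)] distinguishing instances that have a plan of zero excess from those in which every plan has excess more than $|V|^{1-\varepsilon}$.
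\end{enumerate}
\end{corollary}
\begin{proof}
A shortest path stays within the bounding rectangle of its ends.
Adding empty rows and columns therefore does not affect the existence of a plan of zero excess.
Adding $h-2$ rows and polynomially many columns to $M_3$ proves (a).

For (b), let $L$ be the length of the ladder of $M_3$, and place $Q=(hL)^{\lceil1/\varepsilon\rceil}$ copies of $M_3$ side by side in two adjacent rows.
Then $|V|=hLQ$ and $|V|^{\varepsilon}\ge hL$, so $|V|^{1-\varepsilon}\le Q$.
If $M_3$ has a plan of zero excess, we run it in each copy.
Otherwise, in every plan the agents of each copy have excess at least 2, for a total of at least $2Q$.
\end{proof}

\section{Conclusion}
Distance-optimal MAPF is easy on one row and NP-hard on two, with no obstacles.
For parallel and sequential motion, this settles its complexity on obstacle-free grids of every fixed height.

\subsection{Implications of the hardness results}
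Geft and Halperin~\cite{GH} showed that hardness does not require traffic in opposite directions.
For parallel and sequential motion, Section~\ref{sec:zero} shows that it persists when we also remove the obstacles, leave almost all cells empty, and give each agent at most one change of lane to make.
Both constraints in our construction are familiar from ordinary roads.
An agent must change lanes before it reaches its target, and only so many agents can queue between two others that are changing lanes in opposite directions.

The result also rules out some natural parameters.
Unless $\mathrm{P}=\mathrm{NP}$, bounding the height of the grid, the allowed excess and the number of turns per agent does not give a polynomial-time algorithm, even when all three are bounded together.

\subsection{Future work}
On three rows with obstacles, the reduction of~\cite{GH} is linear and has zero excess at once.
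On ladders we obtain these two properties from different reductions, and we do not know whether they can be combined.
We also leave open the complexity of the zero-excess question on ladders for monotone plans, and for instances in which agents need to move only right and down.
Our filters do not apply to either case, since they use intermediate stops and both vertical directions.

\end{document}
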